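# Multilevel Particle Filters: Normalizing Constants over Long Time Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article compares, for long data records, the two multilevel estimates of the marginal likelihood of a partially observed diffusion proposed by Jasra, Kamatani, Osei and Zhou. One is an unbiased telescoping sum and the other is a biased telescoping product. We show that, under strong mixing, they behave in opposite ways as the number $n$ of observations grows. The sum stops telescoping. Its relative variance can also be exponential in $n$ when the particle numbers are linear in $n$, contrary to a conjecture of those authors. The product keeps a multilevel gain, and this gain requires no coupling between the filters. For the Euler scheme, an error $\varepsilon\geq n^{-1/2}$ in the log-likelihood per observation costs $\mathcal O(\varepsilon^{-1}\log(\varepsilon)^2)$ per observation, whereas the sum and the standard particle filter can require order $\varepsilon^{-2}$. An extrapolated product costs $\mathcal O(\varepsilon^{-1})$, which is the order of the cost of simulating one path of the signal.

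## 1 Introduction

We study the estimation of the marginal likelihood $p_n^\infty$ of $n$ noisy observations of a diffusion, when $n$ is large. Models for long records are compared through $\log p_n^\infty$, which has order $n$ and typically has sampling fluctuations of order $\sqrt n$. It is therefore natural to measure the numerical error in $n^{-1}\log p_n^\infty$, and to ask for an accuracy $\varepsilon$ down to about $n^{-1/2}$.

In practice the diffusion is discretized with a step $h_l=2^{-l}$, and the resulting likelihood $p_n^l$ is estimated by a particle filter. Following the multilevel Monte Carlo principle [12], the multilevel particle filter (MLPF) of [16] runs coupled pairs of filters at consecutive levels. From its output, Jasra, Kamatani, Osei and Zhou [17] built two estimates of $p_n^L$, a telescoping sum and a telescoping product. They obtain the same complexity for both at fixed $n$, and their experiments hardly separate the two. They also conjecture that, under assumptions like those of [3], particle numbers linear in $n$ control the relative variance.

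Subsequent work has mainly sought better couplings, in order to reduce the variance of the level differences; see [1, 4, 18, 23]. Time-uniform asymptotic variances for some coupled filters are given in [18]. For a single filter with $N$ particles, the relative variance of the likelihood estimate is bounded in [3], the regime $N\propto n$ is described in [2], and the growth of the second moment at fixed $N$ is studied in [22]. Expansions in $1/N$ at a fixed time are given in [10], and time-uniform perturbation bounds for Feynman–Kac models in [9]. To our knowledge, no multilevel gain for the likelihood has been established when $n$ is much larger than the number of particles.

We ask whether the two estimates of [17] are still equivalent in that regime, and whether either still improves on a single filter. The answer is that only the product does. In the sum, the subtracted terms become negligible, and the estimate follows whichever filter returns the largest value.

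The gain of the product does not come from variance reduction. For large $n$ the noise in a log-likelihood estimate averages out, leaving a bias of order $1/N$ per observation. In the ratio of two filters at neighbouring levels this bias cancels down to order $h_l/N$, however the filters depend on each other. The difficulty is to prove this uniformly in $n$ and without an additive term such as $N^{-2}$, because the fine levels use far fewer than $1/h_l$ particles. Our main theorem does this at every order in $1/N$.

Several ideas are borrowed.

- Combining two discretization parameters through mixed differences is the principle of sparse grids [14] and of multi-index methods for particle systems [15].
- Extrapolation of log-likelihood estimates in the sample size appears in [20] for importance sampling.
- The iteration that produces our expansion goes back to [21], and is used for mean-field diffusions in [5]; see [7] for time-uniform weak errors.
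- The use of Markov's inequality for polynomials in $1/N$ is taken from [6].
- The coupling in our stability proof is that of [18]. Forgetting by the particle system in $\mathcal O(\log N)$ steps is proved in [19].

Section 2 states the model and the assumptions, and Section 3 defines the estimates. Section 4 contains the main results and the cost analysis. Section 5 treats an example that yields the lower bounds and disproves the conjecture for the sum. The technical proofs are in the appendix.

## 2 Set Up

### 2.1 Model

The signal solves
$$dX_t=a(X_t)\,dt+b(X_t)\,dW_t,\qquad X_0=x_0 .$$
The observation $y_k$ has conditional density $G_k(x)=G(x,y_k)$ given $X_k=x$. Except in Proposition 4.1, the data are an arbitrary fixed sequence.

We work under the strong mixing conditions usual in time-uniform results such as [3]. Thus we take $a$, $b$ and $G_k$ to be $2\pi$-periodic, and regard the signal as a process on the torus with uniform law $\lambda$. The general theorems hold on any Polish space with a reference probability $\lambda$.

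For a Markov kernel $Q$ and a probability measure $\mu$, put
$$\Phi_k(\mu)(f)=\frac{\mu(G_k\,Qf)}{\mu(G_k)} .$$
The predictors and the normalizing constant are
$$\eta_1=Q(x_0,\cdot),\qquad \eta_{k+1}=\Phi_k(\eta_k),\qquad p_n(Q)=\prod_{k=1}^n\eta_k(G_k).$$

### 2.2 Approximation

Let $Q^\infty$ be the transition of the signal over unit time, let $Q^l$ be its approximation with step $h_l=2^{-l}$, and write $p_n^l=p_n(Q^l)$. We use the norms
$$\|\sigma\|=\sup_{|f|\leq1}|\sigma(f)|,\qquad |||Q-Q'|||=\sup_x\|Q(x,\cdot)-Q'(x,\cdot)\| .$$

**(A1)** There is $\kappa\in(0,1)$ such that $\kappa\leq G_k\leq1$ for all $k$, and each $Q^l$, $0\le l\leq\infty$, has a $\lambda$-density with values in $[\kappa,\kappa^{-1}]$.

**(A2)** For some $\alpha>0$ we have $|||Q^l-Q^\infty|||\leq Ch_l^\alpha$. One draw from $Q^l$ costs $h_l^{-1}$.

**(A3)** $\inf_k\operatorname{Var}_\lambda(G_k)>0$.

The bound $G_k\leq1$ is a normalization, since rescaling $G_k$ rescales all likelihoods and estimates alike. Assumption (A3) says that the observations are informative, and is needed only for the negative results. Throughout, $c$ and $C$ denote positive constants that do not depend on $n$, on the levels or on the particle numbers.

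The Euler scheme satisfies the conditions on $Q^l$, with $\alpha=1$, when $a,b$ are smooth and $bb^T$ is positive definite. Indeed, on $\mathbb R^d$ the Euler and exact transition densities at time one differ by at most $Ch_le^{-c|x-z|^2}$ [13]. Summing over periods gives a uniform bound $Ch_l$ on the torus. Each of these densities is continuous and positive, so the bounds in (A1) hold uniformly in $l$.

## 3 Multilevel Particle Filters

### 3.1 Particle Filters

The particle filter with kernel $Q$ and $N$ particles starts from $\nu_1=Q(x_0,\cdot)$. At time $k$ it draws $N$ conditionally independent points from $\nu_k$, forms their empirical measure $\mu_k$, and sets $\nu_{k+1}=\Phi_k(\mu_k)$. It returns the unbiased estimate
$$\widehat p_n(Q,N)=\prod_{k=1}^n\mu_k(G_k).$$

The MLPF has $L+1$ independent groups. Group $0$ is one filter with kernel $Q^0$ and $N_0$ particles, which returns $\widehat p^{\,0}_{n,1}$. Group $l\geq1$ consists of two filters with kernels $Q^l$ and $Q^{l-1}$, each with $N_l$ particles, which return $\widehat p^{\,l}_{n,1}$ and $\widehat p^{\,l-1}_{n,2}$.

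In [16, 17] the two filters of a group share Brownian increments and have maximally coupled resampling indices. We assume only that each has the law just described. The results therefore apply to that algorithm, and equally to independent filters.

### 3.2 Estimation of Normalizing Constants

The two estimates of [17] are
$$S_n=\widehat p^{\,0}_{n,1}+\sum_{l=1}^L\big(\widehat p^{\,l}_{n,1}-\widehat p^{\,l-1}_{n,2}\big),\qquad 
\Pi_n=\Pi_n(N_{0:L})=\widehat p^{\,0}_{n,1}\prod_{l=1}^L\frac{\widehat p^{\,l}_{n,1}}{\widehat p^{\,l-1}_{n,2}} .$$

We also extrapolate the product. For an integer $r\geq1$, let $\omega_0,\dots,\omega_{r-1}$ solve the Vandermonde system $\sum_i\omega_i=1$ and $\sum_i\omega_i2^{-ij}=0$ for $1\leq j<r$. From $r$ runs of the algorithm, form
$$\Pi_n^{(r)}=\prod_{i=0}^{r-1}\Pi_n(2^iN_{0:L})^{\omega_i}.$$
For example, $\Pi_n^{(1)}=\Pi_n$ and $\Pi_n^{(2)}=\Pi_n(2N_{0:L})^2/\Pi_n(N_{0:L})$.

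All these estimates are computed online. Up to a factor depending on $r$, their cost per observation is
$$\mathcal C=\sum_{l=0}^LN_lh_l^{-1}.$$

## 4 Theoretical Results

### 4.1 Main Theorems

The first result concerns the ordinary particle filter. Its second inequality is the source of the multilevel gain.

**Theorem 4.1.** *Let the $G_k$ and two kernels $Q,Q'$ satisfy the bounds in (A1). There are numbers $\gamma_{n,j}(Q)$, $j\geq1$, not depending on $N$, such that for each $r\geq1$ the remainder*
$$R_{n,r}(Q,N)=\mathbb E\log\widehat p_n(Q,N)-\log p_n(Q)-\sum_{j=1}^{r-1}\frac{\gamma_{n,j}(Q)}{N^j}$$
*satisfies, for all $n\geq 1$ and all $N\geq1$,*
$$|R_{n,r}(Q,N)|\leq\frac{Cn}{N^r},\qquad 
|R_{n,r}(Q,N)-R_{n,r}(Q',N)|\leq\frac{Cn\,|||Q-Q'|||}{N^r}.$$
*The constant $C$ depends only on $\kappa$ and $r$.*

The proof is in Appendix B. We shall combine the theorem with the following bound from Proposition A.2:
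$$\mathbb E\exp\big\{t\big(\log\widehat p_n(Q,N)-\mathbb E\log\widehat p_n(Q,N)\big)\big\}\leq e^{Ct^2n/N},\qquad t\in\mathbb R. \tag{1}$$

**Theorem 4.2.** *Assume (A1–2) and fix $r\geq1$. For all $n$, $L$ and $N_0,\dots,N_L\geq1$,*
$$\mathbb E\Big[\Big(\frac1n\log\frac{\Pi_n^{(r)}}{p_n^\infty}\Big)^2\Big]\leq C\Big(h_L^\alpha+\sum_{l=0}^L\frac{h_l^\alpha}{N_l^r}\Big)^2+\frac Cn\sum_{l=0}^L\frac1{N_l}. \tag{2}$$
*Moreover, with $s=n\sum_lN_l^{-1}$,*
$$\mathbb E\big[(\Pi_n/p_n^L-1)^2\big]\leq Cse^{Cs}. \tag{3}$$

*Proof.* The weights $\omega_i$ remove the terms $\gamma_{n,j}$, and the exact log-likelihoods telescope. Hence
$$\mathbb E\log\frac{\Pi_n^{(r)}}{p_n^L}=\sum_i\omega_i\Big[R_{n,r}(Q^0,2^iN_0)+\sum_{l=1}^L\big\{R_{n,r}(Q^l,2^iN_l)-R_{n,r}(Q^{l-1},2^iN_l)\big\}\Big].$$
By Theorem 4.1 and (A2), this is at most $Cn\sum_lh_l^\alpha N_l^{-r}$ in absolute value. By (7) in the appendix, $|\log(p_n^L/p_n^\infty)|\leq Cnh_L^\alpha$. By (1), the logarithm of the factor from group $l$ has variance at most $Cn/N_l$, whatever the dependence within the group. This proves (2).

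Now put $Z=\log(\Pi_n/p_n^L)$, so that $|\mathbb EZ|\leq Cs$. Applying (1), the Cauchy–Schwarz inequality within groups and independence between groups gives $\mathbb Ee^{2Z}\leq e^{Cs}$. Jensen's inequality gives $\mathbb Ee^Z\geq e^{-Cs}$. Thus $\mathbb E(e^Z-1)^2\leq e^{Cs}-2e^{-Cs}+1$, which implies (3). ∎

By (3), particle numbers linear in $n$ keep the relative error of the product bounded. The sum behaves differently.

**Theorem 4.3.** *Assume (A1) and (A3), and fix $\tau>1$. There are $N_*$ and $c>0$ with the following property. If $N_{l-1}\geq\tau N_l$ for $1\leq l\leq L$ and $N_L\geq N_*$, then with probability at least $1-2Le^{-cn/N_1}$,*
$$\big(1-e^{-cn/N_1}\big)\sum_{l=0}^L\widehat p^{\,l}_{n,1}\leq S_n\leq\sum_{l=0}^L\widehat p^{\,l}_{n,1}.$$
*For fixed $N_{0:L}$, almost surely $S_n>0$ for all large $n$, and*
$$\limsup_{n\to\infty}\frac1n\Big|\log S_n-\max_{0\leq l\leq L}\log p_n^l\Big|\leq\frac C{N_L}.$$

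The proof is in Appendix C. The allocation $N_l\propto h_l^{3/4}$ of [17] satisfies the ratio condition. So the negative values of $S_n$ disappear in the long run, but only because the subtracted terms cease to matter. The estimate then tracks the level that fits the data best, which need not be the finest.

When the data come from the model itself, the sum still cannot improve on the best of its own filters.

**Proposition 4.1.** *Suppose that $G>0$ and that the observations are generated by the exact model. Fix $L$ and $N_{0:L}$. There is an almost surely finite $\Xi$ such that, for all $n$,*
$$\Big|\log\frac{|S_n|}{p_n^\infty}\Big|\geq\min_{\widehat p_n}\Big|\log\frac{\widehat p_n}{p_n^\infty}\Big|-\Xi ,$$
*where the minimum is over the $2L+1$ filters in $S_n$.*

*Proof.* Consider one filter. Given $Y_{1:k-1}$ and its particles up to time $k$, the observation $Y_k$ has the exact predictive density, while $y\mapsto\mu_k(G(\cdot,y))$ integrates to one. Hence $\widehat p_n/p_n^\infty$ is a non-negative supermartingale, and is almost surely bounded.

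It follows that $x_n=\max_{\widehat p_n}\log(\widehat p_n/p_n^\infty)$ is at most some finite $\Xi_0\geq0$ for all $n$. Since $|S_n|\leq(2L+1)\max\widehat p_n$,
$$-\log(|S_n|/p_n^\infty)\geq-x_n-\log(2L+1)\geq|x_n|-2\Xi_0-\log(2L+1).\qquad∎$$

### 4.2 Cost

Let $\varepsilon\le 1/2$ and $n\geq\varepsilon^{-2}$, and take the smallest $L$ with $h_L^\alpha\leq\varepsilon$. We seek a mean square error $\mathcal O(\varepsilon^2)$ in (2).

Consider the product of [17] with the Euler scheme, so that $r=\alpha=1$. Take $N_l=(L+1)2^{L-l}$. Then $\sum_lh_l/N_l=h_L$, and
$$\mathcal C=(L+1)^22^L=\mathcal O(\varepsilon^{-1}\log(\varepsilon)^2).$$

For general $\alpha$, choose $r>\alpha$ and $\beta\in(\alpha/r,1)$, and take $N_l=\lceil2^{\beta(L-l)}\rceil$. The three relevant sums are dominated by geometric series:
$$\sum_lh_l^\alpha N_l^{-r}\leq Ch_L^\alpha,\qquad\sum_lN_l^{-1}\leq C,\qquad\mathcal C\leq Ch_L^{-1}=\mathcal O(\varepsilon^{-1/\alpha}).$$
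Thus the log-likelihood per observation is obtained to the order of the scheme, for a constant multiple of the cost of one trajectory at level $L$.

A single Euler filter has error bound $C\{h_L+N^{-1}+(nN)^{-1/2}\}$, which leads to a cost $\mathcal O(\varepsilon^{-2})$. Table 1 collects these rates, with the lower bounds of Section 5.

| Estimate | Cost per observation | Total cost for an error $\sqrt n$ in $\log p_n^\infty$ |
|---|---|---|
| Particle filter | $\Theta(\varepsilon^{-2})$ | $\Theta(n^2)$ |
| Sum $S_n$ | $\Omega(\varepsilon^{-2})$ | $\Omega(n^2)$ |
| Product $\Pi_n$ | $\mathcal O(\varepsilon^{-1}\log(\varepsilon)^2)$ | $\mathcal O(n^{3/2}\log(n)^2)$ |
| Product $\Pi_n^{(2)}$ | $\mathcal O(\varepsilon^{-1})$ | $\mathcal O(n^{3/2})$ |

*Table 1: Worst-case costs for the Euler scheme.*

If $n<\varepsilon^{-2}$, one multiplies all $N_l$ by $\lceil1/(n\varepsilon^2)\rceil$. The gain then shrinks, and it vanishes at $\varepsilon\asymp1/n$. This is the regime of bounded relative error in $p_n^\infty$, for which the couplings of [16, 17] were designed. We do not claim that the rates in Table 1 are optimal among all algorithms.

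## 5 An Example

Consider the Euler discretizations of
$$dX_t=\sqrt{2+\cos X_t}\;dW_t ,$$
with binary observations
$$G(x,y)=\tfrac12\{1+\theta y\,g(x)\},\qquad g(x)=(2+\cos x)\cos x,\qquad y\in\{-1,1\}.$$
For $0<\theta\leq1/6$, assumptions (A1–3) hold with $\alpha=1$.

**Theorem 5.1.** *Fix a sufficiently small $\theta>0$.*

*(i) If $y_k=-1$ for all $k$, then for all $n$, $L$ and $N_{0:L}$,*
$$\mathbb P\Big(\frac1n\log\frac{|S_n|}{p_n^\infty}\geq-\frac c{\sqrt{\mathcal C}}\Big)\leq C(L+1)\,e^{-cn/\sqrt{\mathcal C}} .$$
*The same bound holds for a single particle filter at level $L$, with $\mathcal C=Nh_L^{-1}$.*

*(ii) If $y_k=1$ for all $k$, there is $L_0$ such that for all $L\geq L_0$, all $n$ and all $N_{0:L}$,*
$$\operatorname{Var}(S_n/p_n^L)\geq c\,e^{cn}/N_0 .$$

The proof is in Appendix C. Since $L\leq\log_2\mathcal C$, part (i) shows that, for small $\varepsilon$ and $n\geq\varepsilon^{-2}$, accuracy $\varepsilon$ requires $\mathcal C\geq c\varepsilon^{-2}$. Part (ii) shows that bounded relative variance of the sum can require exponentially many particles. The conjecture of [17] therefore fails for the sum, although every single-level filter in this example obeys the linear scaling of [3].

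## Appendix A Set Up

### A.1 Basic Notations

In this appendix and the next, $Q$ and $Q'$ satisfy the bounds in (A1), and $\delta=|||Q-Q'|||$. A prime marks an object built from $Q'$. Let $\mathcal P$ be the set of probability measures, and $\mathcal P_\kappa$ the subset with $\lambda$-density at least $\kappa$. Every $\nu_k$ lies in $\mathcal P_\kappa$.

For measurable $F:\mathcal P\to\mathbb R$, we write $\|F\|_\infty$ for its supremum norm and $\operatorname{Lip}F$ for its Lipschitz constant. We let $B_NF(\nu)$ be the expectation of $F$ at the empirical measure of $N$ independent draws from $\nu$. Finally, $\ell_k(\mu)=\log\mu(G_k)$.

### A.2 Feynman–Kac Formulae

We recall some standard facts [8, Chapter 4]. Put $\Phi_{j,k}=\Phi_{k-1}\circ\dots\circ\Phi_j$, with $\Phi_{k,k}$ the identity. Put also $H_{k,k}=1$ and $H_{j,k}=G_j\,QH_{j+1,k}$. By (A1), $\inf H_{j,k}\geq\kappa^3\sup H_{j,k}$. For $j<k$,
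$$\Phi_{j,k}(\mu)(f)=\frac{\mu(H_{j,k}\,M_{j,k}f)}{\mu(H_{j,k})}, \tag{4}$$
where $M_{j,k}$ is the product, over $j\leq i<k$, of the Markov kernels
$$Q(x,dz)H_{i+1,k}(z)/QH_{i+1,k}(x).$$
Each factor dominates $\kappa^2$ times a fixed probability measure. With $\rho=1-\kappa^2$, it follows that
$$\|\Phi_{j,k}(\mu)-\Phi_{j,k}(\tilde\mu)\|\leq C\rho^{k-j}\|\mu-\tilde\mu\| . \tag{5}$$
The measure $M_{j,k}(x,\cdot)=\Phi_{j,k}(\delta_x)$ has a density $\chi(x,\cdot)\leq\kappa^{-1}$.

Directly from the definitions,
$$\|\eta_1-\eta_1'\|\leq\delta,\qquad\|\Phi_k(\mu)-\Phi_k'(\mu)\|\leq\delta. \tag{6}$$
Changing the kernel one time step at a time and using (5), we obtain
$$\sup_k\|\eta_k-\eta_k'\|\leq C\delta,\qquad|\log p_n(Q)-\log p_n(Q')|\leq Cn\delta. \tag{7}$$

### A.3 Stability of the Particle System

Write $\mathcal K_{j,k}F(\nu)=\mathbb E[F(\nu_k)\mid\nu_j=\nu]$.

**Proposition A.1.** *There are $C$ and $\bar\rho<1$, depending only on $\kappa$, such that for all $N\geq1$, $j\leq k$ and $\nu,\tilde\nu\in\mathcal P_\kappa$,*
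$$|\mathcal K_{j,k}F(\nu)-\mathcal K_{j,k}F(\tilde\nu)|\leq C\bar\rho^{\,k-j}\operatorname{Lip}(F)\,\|\nu-\tilde\nu\| .$$

*Proof.* Run two filters with kernel $Q$, from $\nu_j=\nu$ and $\tilde\nu_j=\tilde\nu$. At time $i$, draw the $N$ pairs of particles independently from the maximal coupling of $\nu_i$ and $\tilde\nu_i$. Set
$$d_i=\tfrac12\|\nu_i-\tilde\nu_i\|\leq1-\kappa,\qquad D_i=Nd_i .$$
It suffices to prove that $\mathbb ED_k\leq C\bar\rho^{\,k-j}D_j$.

Let $\mathbb E_i$ and $\mathbb P_i$ be conditional on everything before the draw at time $i$. The number $K_i$ of unequal pairs is then binomial with parameters $N$ and $d_i$. By (5), $D_{i+1}\leq CK_i$. So the value $0$ is absorbing, and
$$\mathbb E_iD_{i+1}\leq CD_i,\qquad\mathbb P_i(D_{i+1}=0)\geq(1-d_i)^N\geq e^{-D_i/\kappa}. \tag{8}$$

*Step 1: a drift inequality.* We have
$$\nu_k-\tilde\nu_k=\Phi_{j,k}(\nu_j)-\Phi_{j,k}(\tilde\nu_j)+\sum_{i=j}^{k-1}\Delta_i ,$$
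where
$$\Delta_i=\Phi_{i,k}(\mu_i)-\Phi_{i,k}(\nu_i)-\Phi_{i,k}(\tilde\mu_i)+\Phi_{i,k}(\tilde\nu_i).$$
Scale $H=H_{i,k}$ to have supremum one. By (4), the density of $\Phi_{i,k}(\mu)$ at $z$ is $\phi(\mu(f))$, with $f=(H\chi(\cdot,z),H)$ and $\phi(u,v)=u/v$. The function $f$ takes values in $[0,\kappa^{-1}]\times[\kappa^3,1]$, where $\phi$ has bounded first and second derivatives.

Put $\xi=(\mu_i-\nu_i)(f)$ and $\tilde\xi=(\tilde\mu_i-\tilde\nu_i)(f)$. Writing both increments of $\phi$ as integrals of $\nabla\phi$ along segments, we see that the density of $\Delta_i$ at $z$ is bounded in absolute value by
$$C|\xi-\tilde\xi|+Cd_i|\xi| .$$
The pairs are independent and each is unequal with probability $d_i$. Hence $\mathbb E_i|\xi-\tilde\xi|^2\leq Cd_i/N$ and $\mathbb E_i|\xi|^2\leq C/N$. Integrating over $z$ gives $N\,\mathbb E_i\|\Delta_i\|\leq C\sqrt{D_i}$.

Together with (5), (8) and Jensen's inequality, this yields
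$$\mathbb E_jD_{j+m}\leq C\rho^mD_j+C(m)\sqrt{D_j}.$$
Fix $m\geq1$ with $C\rho^m\leq1/4$. The argument applies from any starting time $i$, so with $u=C(m)^2$,
$$\mathbb E_iD_{i+m}\leq\tfrac12D_i+u .$$

*Step 2: contraction.* Put $\pi_0=e^{-4u/\kappa}$, $w=2u/\pi_0$ and $V_i=D_i+w\mathbf 1\{D_i>0\}$. If $D_i\geq4u$, then
$$\mathbb E_iV_{i+m}\leq\tfrac34D_i+w\leq\frac{3u+w}{4u+w}V_i .$$
If $0<D_i<4u$, then by (8),
$$\mathbb E_iV_{i+m}\leq\tfrac12D_i+u+w(1-\pi_0)\leq(1-\pi_0/2)V_i .$$
So $V$ contracts in mean by a fixed factor every $m$ steps.

Finally, $V_{i+1}\leq CK_i$, so that $\mathbb E_iV_{i+1}\leq CD_i\leq CV_i$. Apply this bound to the first step, and to the fewer than $m$ steps left over after the complete blocks. We get $\mathbb ED_k\leq\mathbb EV_k\leq C\bar\rho^{\,k-j}D_j$ for $k>j$. ∎

**Proposition A.2.** *The bound (1) holds. Also, for all $k$ and $N$,*
$$|\mathbb EF(\nu_k)-\mathbb EF(\nu_k')|\leq C\delta\operatorname{Lip}F. \tag{9}$$

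*Proof.* The difference $\mathbb EF(\nu_k')-\mathbb EF(\nu_k)$ equals
$$\mathcal K_{1,k}F(\nu_1')-\mathcal K_{1,k}F(\nu_1)+\sum_{j=2}^k\mathbb E\big[\mathcal K_{j,k}F(\Phi_{j-1}'(\mu_{j-1}'))-\mathcal K_{j,k}F(\Phi_{j-1}(\mu_{j-1}'))\big].$$
Proposition A.1 and (6) now give (9).

For (1), maximal coupling shows that $\operatorname{Lip}(B_N\ell_j)\leq\operatorname{Lip}\ell_j\leq\kappa^{-1}$. Given the particles up to time $k$, the conditional mean of $\log\widehat p_n$ is
$$\sum_{j\leq k}\ell_j(\mu_j)+\sum_{j=k+1}^n(\mathcal K_{k+1,j}B_N\ell_j)(\Phi_k(\mu_k)).$$
By Proposition A.1 this is $C$-Lipschitz in $\mu_k$. Changing one particle at time $k$ therefore changes it by at most $C/N$. Revealing the $nN$ particles one at a time gives a martingale with increments bounded by $C/N$, and the Azuma–Hoeffding bound gives (1). ∎

## Appendix B Normalizing Constant: Biased Estimator

We measure smoothness on $\mathcal P$ by polynomial approximation. A *polynomial of degree at most $m$* is a function $F(\mu)=\mu^{\otimes m}(f)$ with $f$ bounded and measurable. For $s\geq0$, set
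$$\|F\|_s=\inf\Big\{\sum_im_i^s\|F_i\|_\infty:\ F=\sum_iF_i,\ \deg F_i\leq m_i,\ m_i\geq1\Big\},\qquad|F|_s=\inf_{x\in\mathbb R}\|F-x\|_s ,$$
where the sums are countable. Let $\mathcal S$ be the space of functions with $\|F\|_s<\infty$ for all $s$. The series $\ell_k(\mu)=-\sum_{m\geq1}(1-\mu(G_k))^m/m$ shows that $\sup_k\|\ell_k\|_s\leq C$. Constants in this appendix depend only on $\kappa$, $r$ and $s$.

**Proposition B.1.** *Let $F\in\mathcal S$.*

*(i) $\operatorname{Lip}F\leq2|F|_2$.*

*(ii) There are linear operators $A_0=I,A_1,A_2,\dots$ on $\mathcal S$, not depending on $N$, such that with $T_{r,N}=N^r(B_N-\sum_{i<r}N^{-i}A_i)$,*
$$\|A_rF\|_s+\|T_{r,N}F\|_s\leq C|F|_{s+4r}\qquad\text{for all }r,N\geq1.$$

*(iii) For $j\le k$,*
$$|F\circ\Phi_{j,k}|_s\leq C\rho^{k-j}|F|_{s+2},\qquad|F\circ\Phi_k-F\circ\Phi_k'|_s\leq C\delta|F|_{s+2}.$$

*Proof.* We first take $F=\mu^{\otimes m}(f)$ with $\|F\|_\infty=1$. We use Markov's inequality: a real polynomial $\psi$ of degree at most $m$ satisfies $\sup|\psi'|\leq2m^2|I|^{-1}\sup|\psi|$ on any compact interval $I$.

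(i) With $d=\frac12\|\mu-\tilde\mu\|$, write $\mu=(1-d)\pi+d\zeta$ and $\tilde\mu=(1-d)\pi+d\tilde\zeta$ for probability measures $\pi,\zeta,\tilde\zeta$. Apply Markov's inequality to $t\mapsto F((1-t)\pi+t\zeta)$ on $[0,1]$, and likewise with $\tilde\zeta$. This gives $\operatorname{Lip}F\leq2m^2$.

(ii) For a partition $\sigma$ of $\{1,\dots,m\}$ into $|\sigma|$ blocks, let $f_\sigma$ be $f$ with the variables in each block identified. Sorting $m$-tuples of particle indices by their coincidences gives $B_NF(\mu)=\psi_\mu(1/N)$ for every $N\geq1$, where
$$\psi_\mu(t)=\sum_\sigma t^{m-|\sigma|}\prod_{i=1}^{|\sigma|-1}(1-it)\ \mu^{\otimes|\sigma|}(f_\sigma).$$
This has degree less than $m$ in $t$, and $\psi_\mu(0)=F(\mu)$. Define $A_iF(\mu)$ as the coefficient of $t^i$. Both $A_iF$ and $T_{r,N}F$ are polynomials of degree at most $m$ in $\mu$.

Put $K=2m^2$ and $I=[0,1/K]$. On $I$ we have $\sup|\psi_\mu'|\leq K^2\sup|\psi_\mu|$. Every point of $I$ is within $1/(2K^2)$ of a point $1/N\in I$, where $|\psi_\mu|\leq1$. Hence $\sup_I|\psi_\mu|\leq2$, and by iteration $\sup_I|\psi_\mu^{(i)}|\leq2K^{2i}$. In particular, $\|A_iF\|_\infty\leq2K^{2i}$.

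For $N\geq K$, Taylor's formula gives $\|T_{r,N}F\|_\infty\leq2K^{2r}$. For $N<K$, the triangle inequality gives $\|T_{r,N}F\|_\infty\leq(2r+1)K^{2r}$. Thus
$$\|A_rF\|_s+\|T_{r,N}F\|_s\leq Cm^{s+4r}.$$

(iii) We claim that if $\Gamma(\mu)=P(\mu)/\mu(H)^m$, with $\deg P\leq m$ and $\kappa^3\leq H\leq1$, then
$$\|\Gamma\|_s\leq Cm^s\|\Gamma\|_\infty. \tag{10}$$
Let $J$ be the number of failures before the $m$-th success in independent trials with success probability $\mu(H)$, so that
$$\mathbb P_\mu(J=j)=\binom{m+j-1}{j}\mu(H)^m(1-\mu(H))^j .$$
Then $\Gamma=\sum_{i\geq0}\Gamma_i$, where
$$\Gamma_i(\mu)=\Gamma(\mu)\,\mathbb P_\mu\{im\leq J<(i+1)m\}$$
is a polynomial of degree at most $(i+2)m$. The variable $J/m$ is an average of geometric variables, so each of its moments is bounded uniformly in $m$ and $\mu$. Hence $\|\Gamma_i\|_\infty\leq C(1+i)^{-s-2}\|\Gamma\|_\infty$, and (10) follows.

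The case $j=k$ of the first bound in (iii) is trivial. For $j<k$, formula (4) shows that
$$F\circ\Phi_{j,k}-F(\Phi_{j,k}(\lambda))\qquad\text{and}\qquad F\circ\Phi_k-F\circ\Phi_k'$$
both have the form $\Gamma$. One takes $H$ proportional to $H_{j,k}$ in the first case, and $H=G_k$ in the second. By (i), (5) and (6), their supremum norms are at most $Cm^2\rho^{k-j}$ and $Cm^2\delta$. Now apply (10).

For general $F\in\mathcal S$, sum these bounds over a representation $F=\sum_iF_i$. By dominated convergence and induction on $r$, the sum $\sum_iA_rF_i$ is the pointwise limit of $T_{r,N}F$ as $N\to\infty$. So $A_rF$ is independent of the representation and linear in $F$. Adding a constant to $F$ changes none of the left-hand sides, so the seminorms $|\cdot|_s$ may be used on the right. ∎

For $\mathbf F=(F_1,\dots,F_n)\in\mathcal S^n$, norms are maxima over the components, and operators act componentwise. Put
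$$\mathcal E(Q;\mathbf F)=\sum_{k=1}^n\mathbb EF_k(\nu_k).$$

**Proposition B.2.** *There are linear functionals $\Lambda_i(Q;\cdot)$, not depending on $N$, with $\Lambda_0(Q;\mathbf F)=\sum_kF_k(\eta_k)$, such that for every $r\geq0$ the quantity*
$$\mathcal R_r(Q;\mathbf F)=N^r\Big\{\mathcal E(Q;\mathbf F)-\sum_{i<r}N^{-i}\Lambda_i(Q;\mathbf F)\Big\}$$
*satisfies*
$$|\mathcal R_r(Q;\mathbf F)|\leq Cn\|\mathbf F\|_{10r+2},\qquad|\mathcal R_r(Q;\mathbf F)-\mathcal R_r(Q';\mathbf F)|\leq Cn\delta\|\mathbf F\|_{10r+2}.$$

*Proof.* Define $\mathbf U$ by $U_j=\sum_{k=j+1}^nF_k\circ\Phi_{j,k}$. Then $U_n=0$, and $U_j=(F_{j+1}+U_{j+1})\circ\Phi_j$ for $j<n$. Subtracting the same recursion for $Q'$ gives
$$U_j-U_j'=\sum_{k=j}^{n-1}W_k\circ\Phi_{j,k},\qquad W_k=(F_{k+1}+U_{k+1}')\circ\Phi_k-(F_{k+1}+U_{k+1}')\circ\Phi_k' .$$
Proposition B.1(iii) therefore yields
$$|\mathbf U|_s+|\mathbf U'|_s\leq C\|\mathbf F\|_{s+2},\qquad|\mathbf U-\mathbf U'|_s\leq C\delta\|\mathbf F\|_{s+6}. \tag{11}$$

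The recursion also gives $\mathbb E(F_{j+1}+U_{j+1})(\nu_{j+1})=\mathbb E\,B_NU_j(\nu_j)$ for $j<n$. Sum over $j$, and use $(F_1+U_1)(\nu_1)=\Lambda_0(Q;\mathbf F)$. The result is
$$\mathcal E(Q;\mathbf F)=\Lambda_0(Q;\mathbf F)+\mathcal E(Q;(B_N-I)\mathbf U).$$
For $m\geq1$, define recursively
$$\Lambda_m(Q;\mathbf F)=\sum_{i=1}^m\Lambda_{m-i}(Q;A_i\mathbf U).$$
Inserting $B_N-I=\sum_{i=1}^{r-1}N^{-i}A_i+N^{-r}T_{r,N}$, we obtain for $r\geq1$
$$\mathcal R_r(Q;\mathbf F)=\sum_{i=1}^{r-1}\mathcal R_{r-i}(Q;A_i\mathbf U)+\mathcal R_0(Q;T_{r,N}\mathbf U). \tag{12}$$

We now use induction on $r$. For $r=0$, the first bound is immediate, and the second follows from (9) and Proposition B.1(i).

Let $r\geq1$. Each term of (12) has the form $\mathcal R_{r-i}(Q;O_i\mathbf U)$ with $1\leq i\leq r$, where $O_i=A_i$ for $i<r$ and $O_r=T_{r,N}$. These operators do not depend on the kernel. Put $s=10(r-i)+2$, so that $s+4i+6\leq10r+2$. By Proposition B.1(ii) and (11),
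$$\|O_i\mathbf U\|_s\leq C\|\mathbf F\|_{10r+2},\qquad\|O_i(\mathbf U-\mathbf U')\|_s\leq C\delta\|\mathbf F\|_{10r+2}.$$
The first bound of the proposition follows from the induction hypothesis. For the second, write the difference of the corresponding terms for $Q$ and $Q'$ as
$$\big\{\mathcal R_{r-i}(Q;O_i\mathbf U)-\mathcal R_{r-i}(Q';O_i\mathbf U)\big\}+\mathcal R_{r-i}(Q';O_i(\mathbf U-\mathbf U')).$$
By the induction hypothesis, both parts are at most $Cn\delta\|\mathbf F\|_{10r+2}$ in absolute value. ∎

*Proof of Theorem 4.1.* Let $\boldsymbol\ell=(\ell_1,\dots,\ell_n)$, which does not depend on $Q$. Then
$$\mathbb E\log\widehat p_n(Q,N)=\mathcal E(Q;B_N\boldsymbol\ell),\qquad\Lambda_0(Q;\boldsymbol\ell)=\log p_n(Q).$$
Set $\gamma_{n,j}(Q)=\sum_{i=0}^j\Lambda_{j-i}(Q;A_i\boldsymbol\ell)$. Expanding $B_N$ gives
$$N^rR_{n,r}(Q,N)=\sum_{i=0}^{r-1}\mathcal R_{r-i}(Q;A_i\boldsymbol\ell)+\mathcal R_0(Q;T_{r,N}\boldsymbol\ell).$$
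Both inequalities now follow from Propositions B.1(ii) and B.2. ∎

## Appendix C Normalizing Constant: Unbiased Estimator

**Proposition C.1.** *Assume (A3) and the bounds in (A1). For all $n,N\geq1$,*
$$\log p_n(Q)-\mathbb E\log\widehat p_n(Q,N)\geq cn/N .$$
*In particular, $\gamma_{n,1}(Q)\leq-cn$.*

*Proof.* Put $H_k=H_{k,n+1}/\lambda(H_{k,n+1})$ and $v_k=\operatorname{Var}_\lambda(H_k)$, so that $v_{n+1}=0$. The identity $\nu_{k+1}(H_{k+1,n+1})=\mu_k(H_{k,n+1})/\mu_k(G_k)$ gives
$$\frac{\widehat p_n(Q,N)}{p_n(Q)}=\prod_{k=1}^nu_k,\qquad u_k=\frac{\mu_k(H_k)}{\nu_k(H_k)}\in[\kappa^3,\kappa^{-3}].$$
On this interval, $-\log u\geq1-u+c(u-1)^2$. Given the past, $u_k$ has mean one. Its conditional variance is at least $cv_k/N$, because $\kappa\lambda\leq\nu_k\leq\kappa^{-1}\lambda$. The left-hand side in the proposition is therefore at least $cN^{-1}\sum_kv_k$.

To bound this sum, write $G_k=z_kH_k/QH_{k+1}$ with $z_k=\lambda(G_kQH_{k+1})\leq\kappa^{-1}$. Since $QH_{k+1}\geq\kappa$ and $|QH_{k+1}-1|\leq\kappa^{-1}\sqrt{v_{k+1}}$,
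$$|G_k-z_k|\leq C\big(|H_k-1|+\sqrt{v_{k+1}}\big).$$
Thus $\operatorname{Var}_\lambda(G_k)\leq C(v_k+v_{k+1})$, and (A3) gives $\sum_kv_k\geq cn$. For the last assertion, multiply by $N$ and let $N\to\infty$. ∎

*Proof of Theorem 4.3.* The estimates $\widehat p^{\,l-1}_{n,1}$ and $\widehat p^{\,l-1}_{n,2}$ use the same kernel, with $N_{l-1}$ and $N_l$ particles. Apply Theorem 4.1 with $r=2$, and Proposition C.1. If $N_*$ is large enough, then for some $c_1>0$,
$$\mathbb E\log\widehat p^{\,l-1}_{n,1}-\mathbb E\log\widehat p^{\,l-1}_{n,2}\geq\frac{c(1-\tau^{-1})n}{N_l}-\frac{Cn}{N_l^2}\geq\frac{3c_1n}{N_l}.$$
By (1), each logarithm deviates from its mean by more than $c_1n/N_l$, in a given direction, with probability at most $e^{-cn/N_l}$. Hence, outside an event of probability at most $2Le^{-cn/N_1}$,
$$\widehat p^{\,l-1}_{n,2}\leq e^{-c_1n/N_1}\,\widehat p^{\,l-1}_{n,1}\qquad\text{for }1\leq l\leq L .$$
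This proves the first assertion.

By the Borel–Cantelli lemma, almost surely $S_n>0$ for all large $n$, and $\log S_n=\max_l\log\widehat p^{\,l}_{n,1}+\mathcal O(1)$. Finally, (1), the Borel–Cantelli lemma and Theorem 4.1 with $r=1$ give, almost surely,
$$\limsup_nn^{-1}\big|\log(\widehat p^{\,l}_{n,1}/p_n^l)\big|\leq C/N_l\le C/N_L.\qquad∎$$

**Proposition C.2.** *In the example of Section 5, let $y_k=y$ for all $k$. If $\theta$ is small enough, then for all $l\geq0$ and $n\geq1$,*
$$y\,(\log p_n^l-\log p_n^\infty)\geq cnh_l-C .$$

*Proof.* Until the last step, the constants do not depend on $\theta\in(0,1/6]$.

Let $\pi^l$ be the invariant law, on the circle, of one Euler step of size $h=h_l$. It is also invariant for $Q^l$, so $\pi^l\geq\kappa\lambda$. The diffusion has invariant law $\pi^\infty(dx)\propto(2+\cos x)^{-1}dx$, and hence $\pi^\infty(g)=0$.

One Euler step maps the test function $\cos x$ to $e^{-h(2+\cos x)/2}\cos x$. With $\varphi(u)=(1-e^{-u})/u$, invariance therefore gives
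$$\int g(x)\,\varphi\big(h+\tfrac h2\cos x\big)\,\pi^l(dx)=0 .$$
On $[0,3/2]$ we have $0<\varphi\leq1$ and $\varphi'\leq-c$. Since $g(x)$ has the sign of $\cos x$,
$$\varphi(h)\,\pi^l(g)=\int g(x)\big\{\varphi(h)-\varphi\big(h+\tfrac h2\cos x\big)\big\}\pi^l(dx)\geq ch\int\cos^2x\ \pi^l(dx).$$
Thus $\pi^l(g)\geq c_0h_l$ for all $l$, with $c_0>0$.

By (5), the level-$l$ predictors converge geometrically to a fixed point $\eta^l$. Together with (7), this gives
$$|\log p_n^l-n\log\eta^l(G_1)|\leq C,\qquad\|\eta^l-\eta^\infty\|\leq Ch_l .$$
The fixed point equation is $\eta^l=(\eta^l+e(\eta^l))Q^l$, where
$$e(\mu)(dx)=\frac{\theta y\,\{g(x)-\mu(g)\}}{1+\theta y\,\mu(g)}\,\mu(dx).$$
The measure $e(\mu)$ has mass zero and norm at most $C\theta$, and it is $C\theta$-Lipschitz in $\mu$.

The difference $\sigma^l=\eta^l-\pi^l$ satisfies $\sigma^l=(\sigma^l+e(\eta^l))Q^l$. Each $Q^l$ contracts measures of mass zero by the factor $1-\kappa$, so $\|\sigma^\infty\|\leq C\theta$. Subtracting the equations at levels $l$ and $\infty$ then gives
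$$\|\sigma^l-\sigma^\infty\|\leq(1-\kappa)\|\sigma^l-\sigma^\infty\|+C\theta h_l .$$
Consequently, for small $\theta$,
$$\eta^l(g)-\eta^\infty(g)\geq(c_0-C\theta)h_l\geq c_0h_l/2 .$$
Fix such a $\theta$. The claim follows from $\eta^l(G_1)=\frac12\{1+\theta y\,\eta^l(g)\}$. ∎

*Proof of Theorem 5.1.* (i) Let $\widehat p_n$ be any filter in group $l$. By Propositions C.1 and C.2,
$$\mathbb E\log(\widehat p_n/p_n^\infty)\leq C-cn(h_l+N_l^{-1}).$$
Note that $h_l+N_l^{-1}\geq(h_l/N_l)^{1/2}\geq\mathcal C^{-1/2}$. By (1), for a small fixed $t\in(0,1]$,
$$\mathbb E\big[(\widehat p_n/p_n^\infty)^t\big]\leq Ce^{-cn(h_l+N_l^{-1})}\leq Ce^{-cn/\sqrt{\mathcal C}} .$$
Since $|S_n|^t$ is at most the sum of the $2L+1$ terms $\widehat p_n^{\,t}$, Markov's tail inequality gives the claim, after decreasing $c$. The same argument applies to a single filter.

(ii) By Proposition C.2 and (7), for all sufficiently large $L$,
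$$\log(p_n^0/p_n^L)\geq cn-C-Cnh_L\geq cn/2-C .$$
The groups are independent, so $\operatorname{Var}S_n\geq\operatorname{Var}\widehat p^{\,0}_{n,1}$. Conditioning on the first $n-1$ steps of that filter gives
$$\operatorname{Var}\widehat p^{\,0}_{n,1}\geq\frac1{N_0}\mathbb E\big[(\widehat p^{\,0}_{n-1,1})^2\operatorname{Var}_{\nu_n}(G_n)\big]\geq\frac{c\,(p_{n-1}^0)^2}{N_0}\geq\frac{c\,(p_n^0)^2}{N_0}.$$
Here we used $\nu_n\geq\kappa\lambda$, (A3), unbiasedness and $G_n\leq1$. Dividing by $(p_n^L)^2$ completes the proof. ∎
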